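# Suboptimality Theorems for Truncated Dynamic Mode Decomposition of Stationary Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper quantifies the loss caused by the usual truncation step of time-delay dynamic mode decomposition (DMD), relative to the rank-constrained optimum that DMD shares with subspace identification (SID). We consider rank $n$, delay order $s$, $m$ outputs, and closed records (the last delay vector equals the first, as for periodic or zero-padded data). For $n<s$ and every $m$, we prove that the worst-case ratio of squared prediction errors lies between $1+\gamma/4$ and $1+22\gamma$, where $\gamma=\frac{n+1}{s}\prod_{j=1}^n\frac{s+j}{s-j}$. For $s\le n<ms$, the ratio is unbounded. As $n$ grows, the worst case switches from divergent to asymptotically optimal at $s=n^2/\log n$. The upper bound also holds asymptotically for long records whose sample covariances converge, provided that the limiting delay covariance has rank above $n$. Finally, for $n<s$, all noise-free scalar $C^n$ periodic signals with more than $n$ Fourier modes have the same explicit ratio in the limit of fine sampling. For $(n,s)=(10,20)$, this ratio exceeds 342.

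*Key words:* System identification, subspace methods, dynamic mode decomposition, approximation ratio

## 1 Introduction

This paper studies how much prediction accuracy is lost when a low-rank model of delay-embedded data is obtained by truncating a singular value decomposition (SVD).

DMD fits a linear map from past to future snapshots [10, 14]. When the state is only partly observed, each snapshot stacks $s$ consecutive outputs [2]. The standard way to obtain a map of rank $n$ is to keep $n$ principal components of the past and regress on them. Héas and Herzet [8] solved the rank-constrained regression exactly and compared the solution numerically with suboptimal schemes. Shin, Lu, and Zavala [11] showed that, for delay-embedded data with overlapping past and future, this regression is equivalent to an SID problem, and they built their SID-DMD algorithm on its solution. They remark that truncation is suboptimal [11, Remark 3] but do not ask by how much.

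For general regression data, the loss is unbounded, because a discarded component may be the only useful predictor [9]. Accordingly, error bounds for principal component regression and for forecasting by singular spectrum analysis depend on the size of the regression coefficients or on a signal model (e.g., [1, 15]). The matrices in [11] are special, however: past and future share all but one block row. To the best of our knowledge, it has not been determined whether this overlap alone limits the loss.

This paper determines the worst-case relative loss, up to an absolute constant, for closed records (those whose last delay vector equals the first). The loss is bounded if the delay order exceeds the rank, and the bound depends on neither the number of outputs, the record length, nor the conditioning of the data. For the worst-case loss to be small, however, about $n^2/\log n$ delays are needed. We also show that large losses occur for ordinary signals: for $n<s$, every noise-free scalar $C^n$ periodic signal with more than $n$ Fourier modes has the same limiting loss under fine sampling. When $s\le3n(n+1)$, this loss is within a constant factor of the worst case. The main step in the upper bound is a proof that, for stationary data, the reconstruction error of principal components controls their one-step prediction error.

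Section 2 formulates the problem and presents the suboptimality theorems, which are summarized in Table 1. Section 3 proves the prediction bound. Section 4 evaluates the results in examples.

| Delay order | Worst-case ratio of squared errors |
|---|---|
| $s\le n<ms$ | infinite |
| $n/s\to\alpha\in(0,1)$ | exponential in $s$ |
| $n<s\le(1-\epsilon)n^2/\log n$ | tends to $\infty$ |
| $s\ge(1+\epsilon)n^2/\log n$ | tends to $1$ |

*Table 1. Truncated versus optimal DMD on closed records. Limits are taken as $n\to\infty$.*

## 2 Suboptimality Results

We first fix notation. Semicolons denote vertical stacking, $(\cdot)^\dagger$ is the pseudoinverse, $(\cdot)^H$ is the conjugate transpose, and $\Vert\cdot\Vert$ is the Frobenius norm. An integral without limits is a mean over the unit circle. The integers $m,n,s,\ell$ are positive. Given a record $y_0,\dots,y_{\ell+s-1}\in\mathbb R^m$, we define $Y_a:=[y_a\;\cdots\;y_{a+\ell-1}]$ and

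$$
\mathbf Y_p:=[Y_0;\cdots;Y_{s-1}],\qquad \mathbf Y_f:=[Y_1;\cdots;Y_s],\qquad \mathbf Y_+:=[Y_0;\cdots;Y_s].
$$

We let $R:=\mathbf Y_+\mathbf Y_+^\top$ and $R_p:=\mathbf Y_p\mathbf Y_p^\top$. The eigenvalues of $R_p$ are $\lambda_1\ge\lambda_2\ge\cdots$, and $\tau:=\sum_{k>n}\lambda_k$. If $\tau=0$, truncation discards nothing and is optimal; we thus assume that $\tau>0$.

### 2.1 Optimal and Truncated DMD

The SID-DMD algorithm attains the optimal value

$$
J^*:=\min_\Theta\ \Vert\mathbf Y_f-\Theta\mathbf Y_p\Vert^2\quad\text{s.t.}\quad\operatorname{rank}(\Theta)\le n .
$$

Truncated DMD computes an $n$-truncated SVD $USV^\top$ of $\mathbf Y_p$ and sets $\Theta^{\rm tr}:=\mathbf Y_fVS^{-1}U^\top$. Its error is

$$
J^{\rm tr}:=\Vert\mathbf Y_f-\Theta^{\rm tr}\mathbf Y_p\Vert^2=\Vert\mathbf Y_fW\Vert^2,\qquad W:=I-VV^\top .
$$

If the truncated SVD is not unique, our results hold for every choice.

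**Remark 1.** By [11, Theorem 2], $J^*$ is also the squared optimal value of the SID problem. Truncation corresponds to using the principal components of the past as the state sequence in that problem. The ratio $J^{\rm tr}/J^*$ thus also measures the cost of this choice of state.

### 2.2 Closed Records

We call a record *closed* if $y_{\ell+k}=y_k$ for $0\le k<s$. Periodic data are closed when $\ell$ is a multiple of the period, and any record becomes closed after $s$ zeros are added at each end. For a closed record, the $Y_a$ are cyclic shifts of one another. Hence $R$ is block Toeplitz, like the covariance of a stationary process. We define

$$
d_a:=\Vert Y_aW\Vert^2,\qquad E:=Y_s(I-\mathbf Y_p^\dagger\mathbf Y_p).
$$

**Proposition 1.** *If $R$ is block Toeplitz, the following holds:*

*(a) $J^{\rm tr}=\tau+d_s-d_0$.*

*(b) $\max\{\tau,\Vert E\Vert^2\}\le J^*\le\tau+\Vert E\Vert^2$.*

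*Proof of (a).* We have $\tau=\sum_{a=0}^{s-1}d_a$ and $J^{\rm tr}=\sum_{a=1}^sd_a$. ∎

*Proof of (b).* Since $\mathbf Y_f\mathbf Y_f^\top=R_p$, the Eckart–Young theorem gives $J^*\ge\tau$. The unconstrained least-squares error is $\Vert E\Vert^2$, so $J^*\ge\Vert E\Vert^2$. The feasible map $UU^\top\mathbf Y_f\mathbf Y_p^\dagger$ has residual $(I-UU^\top)\mathbf Y_f+UU^\top[0;\cdots;0;E]$. The two terms are orthogonal, and their squared norms are $\tau$ and at most $\Vert E\Vert^2$. ∎

The last step shows that projecting *after* the full regression loses at most a factor of two. Our subject is the usual order of operations, in which truncation comes first.

**Remark 2.** Some form of stationarity is necessary. Let $m=n=1$, $s,\ell\ge2$, and $y_k=1$ for $k\ge1$. Then $J^*=0$, whereas $J^{\rm tr}\to s(\ell-1)$ as $y_0\to\infty$.

### 2.3 Suboptimality Theorems

Let $\rho_m(n,s)$ be the supremum of $J^{\rm tr}/J^*$ over closed records of all lengths with $m$ outputs and $\tau>0$. For $n<s$, we define

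$$
\Pi:=\prod_{j=1}^n\frac{s+j}{s-j},\qquad\gamma:=\frac{n+1}{s}\,\Pi .
$$

**Theorem 1.** *The following holds for every $m$:*

*(a) If $n<s$, then $\rho_m(n,s)\le1+22\gamma$.*

*(b) If $n<s$, then $\rho_m(n,s)\ge1+\gamma/4$.*

*(c) If $s\le n<ms$, then $\rho_m(n,s)=\infty$.*

*Proof of (a).* Proposition 1 gives $J^{\rm tr}/J^*\le1+d_s/\tau$. Proposition 5 (proved in Section 3) gives $d_s\le8e\gamma\tau$, and $8e<22$. ∎

*Proof of (b).* We may take $m=1$, since zero outputs can be appended. If $\Pi\ge4/3$, Theorem 2 (proved below) gives

$$
\rho_1(n,s)-1\ge\frac{2n+1}{s}\,\Pi\,(1-\Pi^{-2})\ge\frac7{16}\gamma .
$$

For $\Pi<4/3$, it suffices to find a record with $J^{\rm tr}/J^*\ge1+(n+1)/(3s)$.

Let $\ell=s+1\ge3$. The mean of $(\operatorname{Re}\zeta)^2$ over the $\ell$th roots of unity is $1/2$, so its mean over the $\lfloor s/2\rfloor$ nonreal conjugate pairs is at most $1/2$. Let $\Lambda$ consist of the $\lfloor(n+1)/2\rfloor$ pairs with the smallest $|\operatorname{Re}\zeta|$, together with the root $1$ if $n$ is even. Then

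$$
|\Lambda|=n+1,\qquad\sum_{\zeta\in\Lambda}(\operatorname{Re}\zeta)^2\le\tfrac23(n+1).
$$

Consider the real closed record $y_k:=\sum_{\zeta\in\Lambda}\zeta^k$. We have $Y_a=\sum_\zeta\zeta^a\chi_\zeta$, where the rows $\chi_\zeta:=[1\;\zeta\;\cdots\;\zeta^{\ell-1}]$ are orthogonal with squared norm $\ell$. It follows that

$$
Y_aY_b^\top=\ell\sum_{\zeta\in\Lambda}\zeta^{a-b},\qquad\mathbf Y_p^\top\mathbf Y_p=\ell^2P-Y_s^\top Y_s,
$$

where $P$ is the orthogonal projector onto the $(n+1)$-dimensional row space of $\mathbf Y_+$.

The nonzero eigenvalues of $\mathbf Y_p^\top\mathbf Y_p$ are thus $\ell^2$ (with multiplicity $n$) and $\ell^2-\ell(n+1)=\ell(s-n)$. The latter has eigenvector $Y_s^\top$. Therefore $E=0$, $J^*=\tau=\ell(s-n)$, and $d_s=\ell(n+1)$. By the Cauchy–Schwarz inequality,

$$
d_0=\frac{(Y_0Y_s^\top)^2}{\Vert Y_s\Vert^2}=\frac{\ell}{n+1}\Big(\sum_{\zeta\in\Lambda}\operatorname{Re}\zeta\Big)^2\le\tfrac23\ell(n+1).
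$$

Proposition 1(a) now gives $J^{\rm tr}/J^*\ge1+(n+1)/(3(s-n))$. ∎

*Proof of (c).* Let $\ell=n+1$. Set $x_k:=1$ if $\ell$ divides $k$ and $x_k:=0$ otherwise. The rows $X_a:=[x_a\;\cdots\;x_{a+n}]$ for $0\le a\le n$ are orthonormal. For $q=1,\dots,m$, we define the $q$th output by

$$
y_k^{(q)}:=x_{k+t_q}+\epsilon\,x_{k+(q-1)s},\qquad t_q:=\min\{(q-1)s,\ n-s\}.
$$

This record is closed, and $t_m=n-s$.

Write $\mathbf Y_p=M_0+\epsilon M_1$. The rows of $M_0$ are $X_0,\dots,X_{n-1}$, with repetitions, while $M_1$ has rank $n+1$. Hence $\mathbf Y_p$ has full column rank for all but finitely many $\epsilon$. For these values, $E=0$ and $0<J^*=\tau\le\epsilon^2\Vert M_1\Vert^2$. As $\epsilon\to0$, we have $W\to X_n^\top X_n$, and the last row of $Y_s$ tends to $X_n$. Thus $\liminf J^{\rm tr}\ge1$. ∎

Theorem 1 covers all cases, since $\tau=0$ when $n\ge ms$. It yields the following threshold.

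**Corollary 1.** *Fix $\epsilon\in(0,1)$ and let $n\to\infty$ with $s>n$ and arbitrary $m$.*

*(a) If $s\ge(1+\epsilon)n^2/\log n$, then $\rho_m(n,s)\to1$. If $s\le(1-\epsilon)n^2/\log n$, then $\rho_m(n,s)\to\infty$.*

*(b) If $n/s\to\alpha\in(0,1)$, then $s^{-1}\log\rho_m(n,s)\to(1+\alpha)\log(1+\alpha)+(1-\alpha)\log(1-\alpha)$.*

*Proof of (a).* Summing $2j/s\le\log\frac{s+j}{s-j}\le2j/(s-n)$ over $j$ gives

$$
\frac{n(n+1)}{s}\le\log\Pi\le\frac{n(n+1)}{s-n}.\tag{1}
$$

If $s\sim cn^2/\log n$, then $\gamma=n^{1/c-1+o(1)}$. The claim follows because $\gamma$ decreases in $s$. ∎

*Proof of (b).* The quantity $s^{-1}\log\Pi$ is a Riemann sum that tends to $\int_0^\alpha\log\frac{1+x}{1-x}\,dx$. ∎

The next theorem gives the exact limiting ratio for finely sampled signals. It builds on the observation of Gibson et al. [6] that the principal directions of short delay windows are discrete orthogonal polynomials.

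**Theorem 2.** *Fix $n<s$. Let $f:\mathbb R\to\mathbb R$ be a 1-periodic $C^n$ function with at least $n+1$ nonzero complex Fourier coefficients, and let $y_k=f(k/\ell)$. Then*

$$
\lim_{\ell\to\infty}\frac{J^{\rm tr}}{J^*}=1+\frac{2n+1}{s}\Big(\Pi-\frac1\Pi\Big).\tag{2}
$$

*Proof.* Let $\delta:=1/\ell$ and multiply the record by $\sqrt\delta$, which does not change the ratio. Define

$$
F_q:=\sqrt\delta\,[f^{(q)}(0)\;\;f^{(q)}(\delta)\;\cdots\;f^{(q)}(1-\delta)],\qquad0\le q\le n .
$$

The Gram matrix of these rows tends to that of $f,\dots,f^{(n)}$ in $L^2[0,1]$. This limit is nonsingular, because a linear relation among the derivatives would give a nonzero polynomial of degree at most $n$ that vanishes at $n+1$ frequencies. Taylor's theorem gives, in norm,

$$
Y_a=\sum_{q=0}^n\frac{(a\delta)^q}{q!}F_q+o(\delta^n),\qquad0\le a\le s .
$$

Let $p_0,\dots,p_{s-1}$ be the orthonormal polynomials for counting measure on $\{0,\dots,s-1\}$, and let $Z_q:=\sum_{a<s}p_q(a)Y_a$. By orthogonality, $Z_q=\delta^q(c_qF_q+o(1))$ for $q\le n$, with constants $c_q\ne0$, and $Z_q=o(\delta^n)$ for $q>n$. In particular, $\tau>0$ for small $\delta$. The Taylor sum is a polynomial of degree at most $n$ in $a$, so

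$$
Y_a=\sum_{q=0}^np_q(a)Z_q+o(\delta^n),\qquad0\le a\le s.\tag{3}
$$

Let $W_0$ be the projector onto the orthogonal complement of $Z_0,\dots,Z_{n-1}$. Convergence of the Gram matrices gives $\Vert Z_nW_0\Vert^2=(\kappa+o(1))\delta^{2n}$ for some $\kappa>0$. By the Eckart–Young theorem,

$$
\tau=\sum_{q<s}\Vert Z_qW\Vert^2\le\sum_{q<s}\Vert Z_qW_0\Vert^2=(\kappa+o(1))\delta^{2n}.\tag{4}
$$

Hence $\delta^{-q}Z_qW\to0$ for $q<n$. The $n$ rows $\delta^{-q}Z_q$ have a Gram matrix with nonsingular limit, and the kernel of $W$ has dimension $n$. It follows that $\Vert W-W_0\Vert\to0$.

Since $\Vert Z_n\Vert=O(\delta^n)$, we obtain $\Vert Z_nW\Vert^2=(\kappa+o(1))\delta^{2n}$. Now (4) forces $\tau\sim\kappa\delta^{2n}$ and $Z_qW=o(\delta^n)$ for $q\ne n$. By (3), $d_a/\tau\to p_n(a)^2$ and $\Vert E\Vert^2=o(\tau)$. Proposition 1 therefore gives

$$
J^{\rm tr}/J^*\to1+p_n(s)^2-p_n(0)^2 .
$$

The polynomial $p_n$ is proportional to $t_n(a):=n!\,\Delta^n\big[\binom an\binom{a-s}n\big]$, where $\Delta$ is the forward difference, and [13, Section 2.8] gives

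$$
\sum_{a<s}t_n(a)^2=\frac{(s+n)!}{(2n+1)(s-n-1)!}.
$$

At $a=s$ and at $a=0$, only one term of the difference is nonzero. This gives $t_n(s)=(s+n)!/s!$ and $|t_n(0)|=(s-1)!/(s-n-1)!$. Thus $p_n(s)^2=(2n+1)\Pi/s$ and $p_n(0)^2=(2n+1)/(s\Pi)$. ∎

If $s\le3n(n+1)$, then $\Pi>4/3$ by (1), so the excess over $1$ in (2) is at least $7\gamma/16$. In this range, every signal covered by Theorem 2 attains the worst-case loss up to an absolute constant.

We next remove the closure assumption for long records.

**Theorem 3.** *Let $n<s$. Suppose that $\{y_k\}_{k\ge0}$ is such that $R/\ell$ converges as $\ell\to\infty$ and that the limit of $R_p/\ell$ has rank greater than $n$. Then $\limsup_{\ell\to\infty}J^{\rm tr}/J^*\le1+22\gamma$.*

*Proof.* Convergence implies $\Vert y_\ell\Vert^2/\ell\to0$, so the limit $R_\infty$ is block Toeplitz. Let $\tau_\infty:=\lim\tau/\ell>0$. The Eckart–Young theorem applied to $\mathbf Y_f$ gives $\liminf J^*/\ell\ge\tau_\infty$. Observe that

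$$
J^{\rm tr}=\Vert\mathbf Y_f\Vert^2-\operatorname{tr}\big(\mathbf Y_f\mathbf Y_p^\top U(U^\top R_pU)^{-1}U^\top\mathbf Y_p\mathbf Y_f^\top\big).
$$

Thus $J^{\rm tr}/\ell$ is a continuous function of $(R/\ell,U)$ wherever the inverse exists. Every subsequence has a further subsequence along which $U$ converges to leading eigenvectors of $\lim R_p/\ell$, and the corresponding eigenvalues are positive. Along it, $J^{\rm tr}/\ell$ tends to a truncation error for $\mathbf Y_+=R_\infty^{1/2}$. Propositions 1 and 5 use only the Toeplitz property, so this error is at most $(1+22\gamma)\tau_\infty$. ∎

The convergence assumption holds almost surely for a stationary ergodic process with finite variance.

**Remark 3.** A noise floor limits the loss. Suppose that $R$ is block Toeplitz and $R\succeq\sigma I$ with $\sigma>0$. Writing $Y_s=F\mathbf Y_p+E$, we have $\sigma\Vert F\Vert^2\le\Vert E\Vert^2$ and $d_s\le\Vert E\Vert^2+\lambda_{n+1}\Vert F\Vert^2$. Proposition 1 gives $J^{\rm tr}\le(2+\lambda_{n+1}/\sigma)J^*$. A large ratio thus requires that the first discarded component lie well above the noise.

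## 3 Prediction from Principal Components

This section bounds the prediction error $d_s$ by the reconstruction error $\tau$. We assume that $n<s$ and that $\mathbf Y_+$ is any real matrix for which $R$ is block Toeplitz and $\tau>0$. The argument has three steps: (i) comparison with ridge regression, (ii) a bound on the normalized ridge residual, which supplies the factor $(n+1)/s$, and (iii) a bound on the ridge error covariance, which supplies the factor $\Pi$.

### 3.1 Comparison with Ridge Regression

For $\mu>0$, we define

$$
\Phi:=\big[-Y_s\mathbf Y_p^\top(R_p+\mu I)^{-1}\;\;\;I_m\big],\qquad\Sigma:=\Phi(R+\mu I)\Phi^\top,\qquad\varphi:=\Sigma^{-1/2}\Phi .
$$

Here $\Phi$ is the prediction-error filter for the covariance $R+\mu I$, and $\Sigma\succ0$ is the Schur complement of $R_p+\mu I$ in $R+\mu I$. The following comparison uses an idea of Dhillon et al. [4].

**Proposition 2.** $d_s\le(1+\lambda_{n+1}/\mu)^2\,\lambda_{\max}(\Sigma)\,\Vert\varphi\mathbf Y_+\Vert^2$.

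*Proof.* We have $\Phi\mathbf Y_+=Y_s(I+\mathbf Y_p^\top\mathbf Y_p/\mu)^{-1}$, and hence

$$
Y_sW=\Sigma^{1/2}\,(\varphi\mathbf Y_+)\,(I+\mathbf Y_p^\top\mathbf Y_p/\mu)W .
$$

The spectral norm of $(I+\mathbf Y_p^\top\mathbf Y_p/\mu)W$ is $1+\lambda_{n+1}/\mu$. ∎

### 3.2 Normalized Residual

We use the covariance-matching property of the Yule–Walker model [16], also known as the matrix Bernstein–Szegő formula [3]. Let $M=(M_{ab})_{a,b=0}^s$ be real, positive definite, and block Toeplitz with $m\times m$ blocks. Suppose that $\varphi=[\varphi_0\;\cdots\;\varphi_s]$ satisfies $\varphi M\varphi^\top=I_m$ and that the first $s$ blocks of $\varphi M$ vanish. Then $\varphi(z):=\sum_a\varphi_az^a$ is invertible on the unit circle, and

$$
M_{ab}=\int z^{a-b}w(z),\qquad w(z):=\varphi(z)^{-1}\big(\varphi(z)^{-1}\big)^H.\tag{5}
$$

**Proposition 3.** *Let $D:=\sum_k\lambda_k/(\lambda_k+\mu)$. Then $\Vert\varphi\mathbf Y_+\Vert^2\le2D/s$.*

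*Proof.* By scaling, we may take $\mu=1$. We apply (5) to $M:=R+I$, whose leading block is $M_p:=R_p+I$. For $|z|=1$, define

$$
v(z):=[I_m;zI_m;\cdots;z^{s-1}I_m],\qquad K(z):=\tfrac1s\,v(z)^HM_p^{-1}v(z).
$$

Since $M_p\succeq I$, we have $0\prec K\preceq I$, so $K^{1/2}\succeq K$. The identities $\int vwv^H=M_p$ and $\int vv^H=I$ give

$$
\int\operatorname{tr}(Kw)=m,\qquad\int\operatorname{tr}K=\tfrac1s\operatorname{tr}M_p^{-1}=m-\frac Ds .
$$

At each point of the circle,

$$
0\le\big\Vert K^{1/2}\varphi(z)^{-1}-\varphi(z)^H\big\Vert^2=\operatorname{tr}(Kw)-2\operatorname{tr}K^{1/2}+\Vert\varphi(z)\Vert^2 .
$$

Integrating and using Parseval's identity, we obtain $\Vert\varphi\Vert^2\ge2(m-D/s)-m=m-2D/s$. Finally, the trace of $\varphi M\varphi^\top=I_m$ gives $\Vert\varphi\mathbf Y_+\Vert^2=m-\Vert\varphi\Vert^2$. ∎

### 3.3 Error Covariance

For $0\le k\le t$, let $B(k,t):=(t+k)!\,(t-k)!/(t!)^2$. This quantity increases with $k$, and

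$$
B(n,s)=\frac{s-n}{s}\,\Pi,\qquad\binom{s-n}{k}B(n+k,s)=\binom{s+n+k}{k}B(n,s)\quad(0\le k\le s-n).\tag{6}
$$

Proposition 6 (Appendix A) shows that any $k\le s$ points of the unit circle are zeros of a monic polynomial of degree $s$ whose coefficient vector has squared norm at most $B(k,s)$. We now pass from finitely many frequencies to an arbitrary spectrum.

**Proposition 4.** *If $x:=\tau/((s-n)\mu)<1$, then $\lambda_{\max}(\Sigma)\le\mu\,B(n,s)\,(1-x)^{-(s+n+1)}$.*

*Proof.* Fix a unit vector $c\in\mathbb R^m$. The matrix $(I\otimes c)^\top R\,(I\otimes c)$ is positive semidefinite and Toeplitz of order $s+1$. Write it as $T+\sigma I$, where $\sigma\ge0$ is its smallest eigenvalue. Let $T_p$ be the leading $s\times s$ block of $T$, and let $\nu:=\mu+\sigma$.

Since $\Sigma$ is a Schur complement, $c^\top\Sigma c$ is the minimum of $g^\top(R+\mu I)g$ over vectors $g$ whose last block is $c$. Restricting all blocks to multiples of $c$ gives

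$$
c^\top\Sigma c\le\frac{\det(T+\nu I)}{\det(T_p+\nu I)}=\nu\,\frac{\sum_{k=0}^se_k(T)\nu^{-k}}{\sum_{k=0}^se_k(T_p)\nu^{-k}}.\tag{7}
$$

Here $e_k$ is the $k$th elementary symmetric function of the eigenvalues, and we have used $\det T=0$.

By Carathéodory's theorem [7, Chapter 4], the singular positive semidefinite Toeplitz matrix $T$ has entries $T_{ab}=\sum_j\omega_j\zeta_j^{a-b}$. The sum has at most $s$ terms, with $\omega_j>0$ and distinct $\zeta_j$ on the unit circle. For a set $\mathcal J$ of $k$ indices, define the matrix $A_{\mathcal J}:=(\zeta_j^a)_{0\le a<s,\,j\in\mathcal J}$, the row $r_{\mathcal J}:=(\zeta_j^s)_{j\in\mathcal J}$, and $\omega_{\mathcal J}:=\prod_{j\in\mathcal J}\omega_j$. The Cauchy–Binet formula gives

$$
e_k(T_p)=\sum_{|\mathcal J|=k}\omega_{\mathcal J}\det(A_{\mathcal J}^HA_{\mathcal J}),\qquad e_k(T)=\sum_{|\mathcal J|=k}\omega_{\mathcal J}\det(A_{\mathcal J}^HA_{\mathcal J}+r_{\mathcal J}^Hr_{\mathcal J}).
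$$

The ratio of corresponding determinants is

$$
1+r_{\mathcal J}(A_{\mathcal J}^HA_{\mathcal J})^{-1}r_{\mathcal J}^H=1+\min\{\Vert\alpha\Vert^2:\ \alpha A_{\mathcal J}=-r_{\mathcal J}\}.
$$

This is the least squared coefficient norm of a monic polynomial of degree $s$ that vanishes at the chosen points. Proposition 6 therefore gives $e_k(T)\le B(k,s)\,e_k(T_p)$.

Let $u_1\ge\cdots\ge u_s\ge0$ be the eigenvalues of $T_p/\nu$. Each monomial in $e_k(u_1,\dots,u_s)$ contains at most $n$ of the variables $u_1,\dots,u_n$. Since $B(\cdot,s)$ is increasing,

$$
\sum_{k=0}^se_k(T)\nu^{-k}\le\prod_{j\le n}(1+u_j)\sum_{k=0}^{s-n}B(n+k,s)\,e_k(u_{n+1},\dots,u_s).
$$

The last denominator in (7) is at least $\prod_{j\le n}(1+u_j)$.

The matrix $T_p+\sigma I$ is a compression of $R_p$, so $\nu u_j+\sigma\le\lambda_j$ by interlacing. With $b:=\sigma/\mu$, it follows that $0\le b\le x$ and that the mean of $u_{n+1},\dots,u_s$ is at most $x-b$. Maclaurin's inequality gives

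$$
e_k(u_{n+1},\dots,u_s)\le\binom{s-n}{k}(x-b)^k .
$$

Combining these estimates with (6) and (7), we obtain

$$
c^\top\Sigma c\le\nu B(n,s)\sum_{k\ge0}\binom{s+n+k}{k}(x-b)^k=\frac{\mu(1+b)B(n,s)}{(1-x+b)^{s+n+1}} .
$$

The result follows from $1-x+b\ge(1-x)(1+b)$. ∎

### 3.4 Prediction Bound

**Proposition 5.** *If $R$ is block Toeplitz, $\tau>0$, and $n<s$, then $d_s\le8e\gamma\tau$.*

*Proof.* Choose $\mu:=\tau(s+n+2)/(s-n)$. Then

$$
1+\frac{\lambda_{n+1}}{\mu}\le\frac{2(s+1)}{s+n+2},\qquad D\le n+\frac\tau\mu\le n+1,\qquad x=\frac1{s+n+2}.
$$

Since $(1-x)^{-(s+n+1)}\le e$, Proposition 4 and (6) give $\lambda_{\max}(\Sigma)\le e(s+n+2)\Pi\tau/s$. Propositions 2 and 3 then yield

$$
d_s\le\frac{4(s+1)^2}{(s+n+2)^2}\cdot\frac{e(s+n+2)\Pi\tau}{s}\cdot\frac{2(n+1)}{s}=\frac{(s+1)^2}{s(s+n+2)}\,8e\gamma\tau .
$$

The last fraction is at most one because $n\ge1$. ∎

By Theorem 1(b), this bound is optimal up to an absolute constant for every $n<s$ and every $m$.

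## 4 Case Study

We first check Theorem 2 on an example that can be solved directly. Let $(n,s)=(1,2)$ and $y_k=\cos(k\theta)$, with $\theta=2\pi/\ell$ and $\ell\ge5$. Truncation retains the direction $Y_0+Y_1$. We have $E=0$ and $d_a=\frac\ell2\sin^2((a-\frac12)\theta)$, so

$$
\frac{J^{\rm tr}}{J^*}=\frac{1+(1+2\cos\theta)^2}{2}\to5\qquad(\ell\to\infty).
$$

This agrees with (2), since $\Pi=3$.

Table 2 evaluates the formulas for larger orders. The first row uses the orders of the video study in [11]; the upper bound applies to those data only after the records are closed.

| $(n,s)$ | Fine-sampling ratio (2) | Upper bound $1+22\gamma$ |
|---|---|---|
| $(3,20)$ | $1.45$ | $9.04$ |
| $(10,20)$ | $342.5$ | $3.94\times10^3$ |
| $(15,20)$ | $1.3\times10^6$ | $1.5\times10^7$ |
| $(10,100)$ | $1.56$ | $8.28$ |
| $(10,1000)$ | $1.005$ | $1.27$ |

*Table 2. Rounded values of the formulas in Theorems 1 and 2.*

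With 20 delays, raising the rank from 3 to 10 changes the cost of truncation on finely sampled, noise-free signals from 45% to a factor above 342. With 1000 delays and rank 10, the cost is below 28% for every closed record.

## 5 Conclusions

For closed records, we have determined up to an absolute constant the largest relative improvement that the optimal regression of SID-DMD can offer over truncation. As the rank $n$ grows, this improvement vanishes above the threshold of $n^2/\log n$ delays and diverges below it. The results concern the one-step regression objective and do not compare the identified eigenvalues. The exact value of $\rho_m(n,s)$ for $n<s$ remains open, as does the extension to systems with inputs.

## A Monic Polynomials with Prescribed Zeros

Small polynomials with prescribed zeros on the unit circle go back to Halász; see [5] for their use in inequalities for exponential sums. The next statement is a discrete form of the principle, raised for an interval in [5, 17], that coalescing frequencies are extremal. We use it as a tool and claim no priority for it.

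**Proposition 6.** *Let $0\le k\le t$ and $|\zeta_1|=\cdots=|\zeta_k|=1$. Some monic polynomial $g$ of degree $t$ is divisible by $\prod_j(z-\zeta_j)$ and satisfies $\int|g|^2\le B(k,t)$.*

*Proof.* The case $k=0$ is immediate. Otherwise, write $\zeta_j=e^{\mathrm i\theta_j}$ and define

$$
w(z):=\prod_j|z-\zeta_j|^2,\qquad\langle f,h\rangle:=\int f\bar hw,\qquad N:=t-k .
$$

The least possible value of $\int|g|^2$ is $\eta_t:=\langle q,q\rangle$, where $q$ is the monic orthogonal polynomial of degree $N$ for $w$. Let $\tilde q(z):=z^N\overline{q(1/\bar z)}$.

We use the following standard facts [12, Sections 1.5 and 2.3]. On the circle, $|\tilde q|=|q|$. Both $zq$ and $\tilde q$ are orthogonal to $z,\dots,z^N$. The Szegő recursion gives

$$
\eta_{t+1}=(1-|\beta|^2)\eta_t,\qquad\beta:=\langle zq,\tilde q\rangle/\eta_t .\tag{8}
$$

Finally, Szegő's theorem gives $\eta_t\downarrow\exp\int\log w=1$ as $t\to\infty$.

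The function $\eta_t$ is smooth on the torus of angles $(\theta_1,\dots,\theta_k)$, including at coincident angles, because the moment matrices of $w$ are positive definite. Let $\bar\eta_t$ be its maximum, and fix a maximizer. Put $\psi_j(z):=z/(z-\zeta_j)$. On the circle, $\psi_jw$ is bounded, $\operatorname{Re}\psi_j=1/2$, and $\partial w/\partial\theta_j=2w\operatorname{Im}\psi_j$. Since $\partial q/\partial\theta_j$ has degree less than $N$, it is orthogonal to $q$. The condition $\partial\eta_t/\partial\theta_j=0$ therefore reads

$$
\langle\psi_jq,q\rangle=\eta_t/2 .
$$

For a polynomial $h$ of degree at most $N$, the function

$$
\bar\psi_j\,(h-h(\zeta_j))=\frac{h(z)-h(\zeta_j)}{1-\bar\zeta_jz}
$$

is a polynomial of degree less than $N$. Hence $\langle\psi_jq,h\rangle=\overline{h(\zeta_j)}\,\langle\psi_jq,1\rangle$. Taking $h=q$ and $h=\tilde q$, we find

$$
|\langle\psi_jq,\tilde q\rangle|=\eta_t/2.\tag{9}
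$$

Now let $\mathcal D:=-\mathrm i\,d/d\theta$, where $z=e^{\mathrm i\theta}$. Both $\mathcal D(zq)-(N+1)zq$ and $\mathcal D\tilde q$ lie in the span of $z,\dots,z^N$. Moreover,

$$
\mathcal Dw=w\sum_j(2\psi_j-1)=w\Big(k+\frac2z\sum_j\zeta_j\psi_j\Big).
$$

Expanding the identity $\int\mathcal D(zq\,\overline{\tilde q}\,w)=0$ thus gives

$$
(t+1)\beta\eta_t=-2\sum_j\zeta_j\langle\psi_jq,\tilde q\rangle .
$$

By (9), $|\beta|\le k/(t+1)$ at the maximizer. It follows from (8) that

$$
\bar\eta_t\le\Big(1-\frac{k^2}{(t+1)^2}\Big)^{-1}\bar\eta_{t+1}.
$$

Dini's theorem gives $\bar\eta_t\to1$. Iterating the last inequality, we conclude that

$$
\bar\eta_t\le\prod_{u>t}\frac{u^2}{(u-k)(u+k)}=\frac{(t+k)!\,(t-k)!}{(t!)^2}=B(k,t).\qquad∎
$$
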